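\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\disc}{disc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Locally Repairable Regenerating Codes: Constant Locality Is Nearly Optimal When a Constant Fraction of the Nodes Is Available}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerating codes reach their best storage-bandwidth tradeoff when a newcomer contacts every available node, whereas local repair permits only a small number $d$ of helpers. This work shows that, under functional repair, the two goals can almost be met together. Consider $n$ nodes, any $k$ of which must recover the file. Failures are worst-case, and up to $r$ nodes are unavailable during each repair, leaving at least $m=n-1-r$ possible helpers. For all parameter values, we prove that a dynamic helper selection scheme with $d$ helpers protects a fraction $1-O(\sqrt{\log(2n/m)/d})$ of the largest file that can be protected with the same storage and total repair bandwidth and any number of helpers. The guarantee holds for an unlimited number of repairs and is attained by linear codes over a large fixed field.

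When $m/n$ is bounded away from zero, $O(\varepsilon^{-2})$ helpers therefore attain every point of the optimal tradeoff within a factor $1-\varepsilon$. For small $\varepsilon$ and large $n$, this order is also necessary. In the same limit, stationary helper selection needs $\Theta(\varepsilon^{-2})$ helpers when $r=0$, and $\Theta(\varepsilon^{-2}\log n)$ when $r$ and $m$ are both proportional to $n$. For $r=0$, a second construction on expander graphs has the same order of locality and lets the helpers read only the symbols they send.
\end{abstract}

\section{Introduction}

Regenerating codes (RCs) \cite{dimakis} minimize the traffic needed to replace a failed storage node. Their tradeoff between storage and repair bandwidth improves with the number of helpers, so the best RCs involve the whole network in every repair. Locally repairable codes (LRCs) \cite{gopalan} instead keep the number of helpers small.

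Ahmad and Wang \cite{aw1,aw} and Hollmann \cite{hollmann} studied locally repairable regenerating codes (LRRCs), which combine few helpers with partial downloads and functional repair. Their performance depends on how the helpers are chosen. Reference \cite{aw} allows up to $r$ nodes to be unavailable during a repair and distinguishes blind, stationary and dynamic helper selection (BHS, SHS and DHS). It shows on five nodes that DHS can beat every SHS scheme, and it gives conditions under which selecting the helpers improves on BHS.

These comparisons keep the number $d$ of helpers fixed. The question that motivates LRRCs goes further: \emph{can a code with few helpers do as well as an RC that uses all of them?} We show that it can, up to a loss that vanishes as $d$ grows. The required $d$ does not depend on the size of the network, provided a constant fraction of the nodes is available. Table~\ref{tab} summarizes the results.

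\begin{table}[h]
\caption{Helpers needed to come within a factor $1-\varepsilon$ of the optimal tradeoff at every point (small $\varepsilon$, fixed $\eta>0$, large $n$).}
\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Helper selection & Unavailable nodes & Number of helpers\\ \hline\hline
Blind \cite{dimakis} & any $r$ & at least $(1-\varepsilon)(n-r)-1$\\ \hline
Stationary (this work) & $r=0$ & $\Theta(\varepsilon^{-2})$\\ \hline
Stationary (this work) & $\eta n\le r\le(1-\eta)n$ & $\Theta(\varepsilon^{-2}\log n)$\\ \hline
Dynamic (this work) & $r\le(1-\eta)n$ & $\Theta(\varepsilon^{-2})$\\ \hline
\end{tabular}
\end{table}

{\bf Contribution 1:} For all parameters of the model of \cite{aw}, we determine the largest protectable file size up to a relative error $O(\sqrt{\log(2n/m)/d})$, where $m=n-1-r$. To this accuracy it equals the file size of an RC with $m$ helpers and the same total bandwidth. The achievability uses a new \emph{relabeling scheme}, in which each newcomer chooses its own position in a fixed sparse structure.

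{\bf Contribution 2:} We prove lower bounds on the loss of every DHS scheme and of every SHS scheme. They match the constructions, up to constant factors, in the regimes of Table~\ref{tab}.

{\bf Contribution 3:} For $r=0$, and whenever a good expander on $n$ vertices exists, we give codes of constant locality that are nearly optimal in storage, bandwidth and disk reads at the same time.

Section~\ref{sec:problem} states the problem and reviews earlier work. Section~\ref{sec:ifg} sets up the graph-based analysis, and Section~\ref{sec:main} states the results. Section~\ref{sec:suffice} proves Contributions~1 and~3, and Section~\ref{sec:necessary} proves Contribution~2. Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{The Parameters of the Network}

{\bf Parameters $n$, $k$, $d$ and $r$:} A file is stored on $n$ nodes, and any $k$ of them must be able to recover it at all times. Nodes fail one at a time, in an arbitrary order and without end. When a node $F$ fails, an arbitrary set $U$ of at most $r$ other nodes is temporarily unavailable. A newcomer replaces $F$ by contacting $d$ available nodes. Repair is functional: the new content need not equal the lost content. We write
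\[
m=n-1-r
\]
and always assume $1\le k\le n-1$ and $1\le d\le m$.

{\bf Parameters $\alpha$, $\beta$ and $\M$:} The file has size $\M$, each node stores $\alpha>0$, and each helper sends $\beta>0$. The repair bandwidth is $\gamma=d\beta$. As usual, control information, such as coding coefficients and the identities of the unavailable nodes, is not counted.

\subsection{Types of Helper Selection Schemes}

We use the three classes of \cite{aw}. A DHS scheme chooses the helpers as a function of all failures and unavailable sets up to and including the current ones. An SHS scheme is a DHS scheme whose choice $D(F,U)$ depends only on the current $F$ and $U$. Under BHS, the code must work for every choice of helpers.

\subsection{Relation to Existing Works}

Codes with local regeneration \cite{kamath,rawat} and the family-plus scheme of \cite{aw1} obtain locality by repairing inside disjoint groups. With groups of bounded size, this can lose a constant factor however large $d$ is. For example, let $r=0$, $k=n/2$ and $\alpha=\gamma$. A group retains at most $\gamma/2$ per node \cite{hollmann}, and the $k$ nodes may consist of whole groups, so $\M\le(1/4+o(1))n\gamma$. An RC with $n-1$ helpers stores $(3/8+o(1))n\gamma$.

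Fractional repetition codes \cite{elrouayheb,silberstein} cover the case $r=0$, $\alpha=\gamma$. On a graph, their file size is governed by the densest $k$-vertex subgraph, so this case of our achievability result also follows from those codes and an expander. The main difficulty addressed here is to cover the whole tradeoff when any fixed neighborhood of a node can be made unavailable. Our result is analogous to the sparsification of graphs with $O(n/\varepsilon^2)$ edges \cite{bss}, but the graph here is directed, unbounded, and built online against an adversary.

\section{Information Flow Graphs and the Benchmark}\label{sec:ifg}

The information flow graph (IFG) \cite{dimakis} of a finite repair history contains, for every initial node and every newcomer $x$, an edge $x_{\rm in}\to x_{\rm out}$ of capacity $\alpha$. A source feeds the initial nodes through edges of infinite capacity. Each helper $y$ of a newcomer $x$ gives an edge $y_{\rm out}\to x_{\rm in}$ of capacity $\beta$. The $n$ nodes that have not yet failed are \emph{active}. A data collector receives edges of infinite capacity from the out-vertices of $k$ active nodes.

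For a scheme $A$, let $C_A=C_A(k,\alpha,\beta)$ be the infimum of the source-collector min-cut over all histories and collectors. The condition $\M\le C_A$ is necessary for any code using $A$ \cite{dimakis,aw}. It is also sufficient.

\begin{lemma}\label{lem:code}
Let $\alpha,\beta,\M$ be positive integers with $\M\le C_A$. Over every finite field with more than $\alpha2^{n\alpha+1}$ elements, there is a linear code that uses $A$ and protects $\M$ symbols for an unlimited number of repairs.
\end{lemma}

Appendix~\ref{app:code} proves this by the method that Wu \cite{wu} used for BHS.

Our benchmark is the file size of an RC that contacts $m$ nodes and downloads $\gamma/m$ from each \cite{dimakis,wu}:
\begin{equation}\label{eq:bench}
C^*=\sum_{i=0}^{k-1}\min\Big\{\alpha,\ \gamma\Big(1-\frac im\Big)^+\Big\}.
\end{equation}
If $k\le m$ and $\alpha\le\gamma$, the $i$th term is at least $\alpha(1-i/m)$, and hence
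\begin{equation}\label{eq:half}
k\alpha/2\le C^*\le k\alpha .
\end{equation}

\begin{definition}
The \emph{loss} of a class $X$ of schemes is
\[
\ell_X(n,d,r)=\sup_{k,\alpha,\beta}\ \inf_{A\in X}\ (1-C_A/C^*).
\]
\end{definition}

For BHS with $k=m$ and $\alpha=\gamma$, the formula of \cite{dimakis} gives the file size $\gamma(d+1)/2$, while $C^*=\gamma(m+1)/2$. Thus $\ell_{\rm BHS}\ge1-(d+1)/(m+1)$, which is the first row of Table~\ref{tab}.

\section{The Main Results}\label{sec:main}

We first confirm that $C^*$ is the right benchmark.

\begin{proposition}\label{prop:converse}
Every DHS scheme has $C_A\le C^*$. This remains true if each newcomer may download unequal, history-dependent amounts from any number of available nodes, with total at most $\gamma$.
\end{proposition}

The next proposition is the central result.

\begin{proposition}\label{prop:main}
There is an absolute constant $c$ such that, for all $(n,k,d,r,\alpha,\beta)$, some DHS scheme satisfies
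\[
C_A\ge\Big(1-c\sqrt{\frac{\ln(2n/m)}{d}}\Big)C^*,
\]
and some SHS scheme satisfies
\[
C_A\ge\Big(1-c\sqrt{\frac{\ln(2+rd)}{d}}\Big)C^*.
\]
\end{proposition}

For example, suppose that half of the nodes may be unavailable, that $k\le m$, and that $n$ is large. With $O(\varepsilon^{-2})$ helpers, each node can store $(1+\varepsilon)\M/k$ and be repaired with bandwidth $(1+\varepsilon)\frac{\M}{k}\frac{m}{m-k+1}$. Up to the factor $1+\varepsilon$, this is the minimum-storage point of an RC with $m$ helpers.

\begin{proposition}\label{prop:lower}
There are absolute constants $c'>0$ and $m_0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $m\ge\max\{d^2,m_0\}$, then
\[
\ell_{\rm DHS}\ge c'\min\Big\{1,\ \frac1{\sqrt d}+\frac{\ln(n/m)}d\Big\}.
\]
\item[(b)] If $\rho=\min\{r,m\}\ge\max\{d^2,m_0\}$, then
\[
\ell_{\rm SHS}\ge c'\min\Big\{1,\ \sqrt{\frac{\ln\rho}d}\Big\}.
\]
\end{enumerate}
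\end{proposition}

\begin{corollary}
Fix $\eta\in(0,1/2)$. For sufficiently small $\varepsilon$ and $n\ge n_0(\varepsilon,\eta)$, the least $d$ with loss at most $\varepsilon$ has the order shown in the last three rows of Table~\ref{tab}. The implied constants depend only on $\eta$.
\end{corollary}

\begin{IEEEproof}
Proposition~\ref{prop:main} gives the upper bounds. For large $n$, every $d$ below those bounds meets the hypotheses of the relevant part of Proposition~\ref{prop:lower}. For $r=0$ we also use $\ell_{\rm SHS}\ge\ell_{\rm DHS}$.
\end{IEEEproof}

The schemes of Proposition~\ref{prop:main} are deterministic, but their existence is proved by a random choice that depends on $k$ and $\alpha/\beta$. The last two results need only an expander. An \emph{$(L,b,\mu)$-graph} is a simple $b$-regular graph on $L$ vertices whose adjacency eigenvalues, apart from one copy of $b$, have absolute value at most $\mu$. For fixed $b\ge3$, such graphs exist with $\mu=2\sqrt b$ for all large $L$ with $Lb$ even \cite{friedman}.

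\begin{proposition}\label{prop:explicit}
Given an $(L,b,\mu)$-graph with $L\ge2n$ and $d=\lfloor bm/L-\mu\rfloor\ge1$, there is an explicit DHS scheme that satisfies
\[
C_A\ge C^*-(3\mu/2+1)k\beta
\]
simultaneously for all $k\le m$, $\alpha$ and $\beta$.
\end{proposition}

If $L=O(m)$, $\mu=O(\sqrt b)$ and $\alpha\le\gamma$, the relative loss of this single scheme is $O(\gamma/(\alpha\sqrt d))$ by \eqref{eq:half}.

\begin{proposition}\label{prop:io}
Let $r=0$, and suppose that an $(n,b,\mu)$-graph exists with $b\ge2$. Let $\gamma=b(b-1)$ and $\alpha=b\alpha_0$, where $\alpha_0\in\{1,\dots,b-1\}$. For every $k$, there is a linear code over a finite field with
\[
\M\ge(1-2/b-\mu^2/b^2)\,C^*
\]
in which each node has a fixed set of fewer than $b^2$ helpers. In a repair, the helpers read $\gamma$ stored symbols in total, possibly in unequal shares, and forward them unchanged.
\end{proposition}

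For $\mu=2\sqrt b$, the loss in Proposition~\ref{prop:io} is at most $6/b$.

\section{A Few Helpers Suffice}\label{sec:suffice}

\subsection{Proof of Proposition~\ref{prop:converse}}

Fix a set $V$ of $m+1$ nodes and keep the other $r$ nodes unavailable. Assume first that $k\le m+1$. Let the failures $F_1,\dots,F_T$ be independent and uniform on $V$. Independently, connect the collector to a uniform $k$-subset $K$ of $V$.

Suppose that $v\in K$ fails for the last time at step $\tau$, when its newcomer downloads $\beta_u$ from each $u\in V\setminus\{v\}$. Let $O_v$ be the set of members of $K\setminus\{v\}$ that do not fail after step $\tau$. Put the out-vertices of the active nodes of $K$ on the collector's side of a cut, and put each of their in-vertices on the cheaper side. All other storage vertices stay with the source. Then $v$ contributes
\[
\min\Big\{\alpha,\ \sum_{u\notin O_v}\beta_u\Big\}.
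\]

Condition on $F_1,\dots,F_\tau$ and on the event that $v=F_\tau$ lies in $K$, does not fail again, and has $|O_v|=i$. The amounts $\beta_u$ are then fixed. By symmetry, $O_v$ is a uniform $i$-subset of the $m$ nodes of $V\setminus\{v\}$. By Jensen's inequality, the expected contribution is at most $\min\{\alpha,\gamma(1-i/m)\}$.

Different members of $K$ have different values of $i$. A member that never fails contributes $\alpha$. The expected cut value is therefore at most
\[
C^*+k\alpha\Big(1-\frac1{m+1}\Big)^T,
\]
and we let $T\to\infty$.

If $k>m+1$, apply this argument with $K=V$. Then fail $k-m-1$ nodes outside $V$, each time leaving only $V$ available. These newcomers join the collector's side at no cost. \hfill\IEEEQED

\subsection{The Achievability Proof: Description of the Relabeling Scheme}

A \emph{label system} consists of labels $1,\dots,L$ and, for each label $v$, a list of \emph{blocks}
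\[
\Gamma_{v,1},\dots,\Gamma_{v,\Delta}\subseteq\{1,\dots,L\}\setminus\{v\}.
\]
A set $T$ of labels \emph{supports} $v$ if $|\Gamma_{v,j}\cap T|\ge d$ for some $j$. We consider two kinds of label systems.
\begin{itemize}
\item \emph{Dynamic:} $L\ge2n$, and every $m$-set $T$ supports all but at most $n$ of the labels outside $T$.
\item \emph{Stationary:} $L=n$, and every $m$-set $T$ supports every label outside $T$.
\end{itemize}

The active nodes always hold distinct labels, initially $1,\dots,n$. When a node fails, let $T$ be the set of labels of $m$ available nodes. In a dynamic system, at least $n+1$ labels are not held by any surviving node. One of them, $v$, is supported by $T$, and the newcomer takes it. In a stationary system, the newcomer takes the label $v$ of the failed node.

In both cases, the newcomer picks a block with $|\Gamma_{v,j}\cap T|\ge d$ and contacts $d$ nodes whose labels lie in this intersection. With ties broken by a fixed rule, a dynamic system defines a DHS scheme and a stationary system defines an SHS scheme.

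The adversary may make the neighborhood of any one label unavailable, but it cannot do so for all free labels at once. At the same time, the blocks never change. The next lemma uses this to bound the cuts of arbitrarily long histories by a finite expression.

For disjoint sets $S,W$ of labels, define
\[
Y(S,W)=\max\ \sum_{v\in W}\big|\Gamma_{v,j(v)}\cap\big(S\cup\{u\in W:u\prec v\}\big)\big|,
\]
where the maximum is over all linear orders $\prec$ of $W$ and all choices of blocks $j(v)$. We write $s=|S|$ and $w=|W|$.

\begin{lemma}\label{lem:cut}
The scheme of a dynamic or stationary label system satisfies
\[
C_A\ge\min_{S,W:\ s+w=k}\big[\alpha s+\beta(dw-Y(S,W))\big].
\]
\end{lemma}

\begin{IEEEproof}
We adapt the oldest-nodes argument of \cite{dimakis,aw}. Fix a cut of finite value. Scan all storage nodes, active or not, in order of creation. Select a node if its out-vertex is on the collector's side and its label has not yet been selected. Stop after $k$ selections. This many occur because the collector's nodes have distinct labels.

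If a selected node has its in-vertex on the source side, it contributes $\alpha$, and we put its label in $S$. Put the other selected labels in $W$, ordered by selection.

The selected node with label $v\in W$ is a newcomer, since the cut is finite. Its $d$ helpers have distinct labels in one block $\Gamma_{v,j(v)}$. A helper whose out-vertex is on the collector's side was scanned earlier, so its label lies in $S\cup\{u\in W:u\prec v\}$. Every other helper contributes an edge of capacity $\beta$. All the edges counted are distinct, and the bound follows.
\end{IEEEproof}

\subsection{The Achievability Proof: Analysis of the Relabeling Scheme}

We choose the blocks at random. A direct union bound over the orders of $W$ would cost a logarithmic factor, which the following lemma avoids. Put $\psi(\lambda)=e^\lambda-1-\lambda$. We use $\lambda^2/2\le\psi(\lambda)\le\lambda^2e^\lambda/2$ for $\lambda>0$, and $\psi(\lambda)\le\lambda^2$ for $0<\lambda\le1$.

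\begin{lemma}\label{lem:order}
On $w$ vertices, include every possible arc independently with probability $p$. Let $Z$ be the maximum, over all linear orders, of the number of arcs that point to an earlier vertex. For every $\lambda>0$,
\[
\ln\E e^{\lambda Z}\le\lambda p\binom w2+3w+4\psi(\lambda)pw^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:order}. Set $J=4$ in the dynamic case and $J=(2+rd)^2$ in the stationary case, and let
\[
\Lambda=\ln(Jn/m)+10 .
\]
Then $\Lambda=O(\ln(2n/m))$ in the dynamic case. Since $n/m\le r+2$, we have $\Lambda=O(\ln(2+rd))$ in the stationary case.

\begin{lemma}\label{lem:system}
Let $k\le m$, $0<p\le1$ and $\lambda>0$. Put
\[
\pi=\Pr\{\Bin(m,p)\ge d\},\qquad \varphi=\ln\big(1+p(e^\lambda-1)\big).
\]
There is a label system of each kind in which all disjoint $S,W$ with $s+w=k$ satisfy
\begin{equation}\label{eq:Y}
\lambda Y(S,W)\le-w\ln(4\pi)+ws\varphi+\lambda p\binom w2+4\psi(\lambda)pw^2+k\Big(\Lambda+\ln\frac mk\Big).
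\end{equation}
\end{lemma}

\begin{IEEEproof}
Put each label $u\ne v$ in each block $\Gamma_{v,j}$ independently with probability $p$.

\emph{Dynamic case.} Take $L=2n$ and $\Delta=\lceil3/\pi\rceil$, so that $\Delta\pi\le J$. For a fixed $m$-set, the labels outside it are unsupported independently, each with probability at most $e^{-3}$. By a union bound over the $m$-set and over $n+1$ such labels, the system fails to be dynamic with probability at most $16^ne^{-3(n+1)}<1/2$.

\emph{Stationary case.} Take $L=n$ and $B=\ln(2(r+1)d^r)$. Give each label $v$ batches numbered $0,\dots,r$, each of $\lceil B/\pi\rceil$ blocks. Since $B+1\le2+rd$, we have $\Delta\pi\le(r+1)(B+1)\le J$.

Starting from $\mathcal U_0=\{\emptyset\}$, we build families $\mathcal U_i$ of at most $d^i$ sets of size $i$, using only the batches before batch $i$. For $i\le r$ and each $U\in\mathcal U_i$, search batch $i$ for a block with at least $d$ elements outside $U$. Fix a set $D_U$ of $d$ such elements, and put $U\cup\{u\}$ in $\mathcal U_{i+1}$ for every $u\in D_U$. Each block qualifies with probability at least $\pi$. Hence some search fails with probability at most $(r+1)d^re^{-B}=1/2$.

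Suppose that all searches succeed, and let $|U^*|\le r$. Start at $U=\emptyset$, and whenever $D_U$ meets $U^*$, add a common element to $U$. This cannot happen $r+1$ times, so some $D_U$ avoids $U^*$. Thus every $m$-set not containing $v$ supports $v$. We condition the blocks of each label on success. This makes the system stationary, and it multiplies the expectation of any nonnegative function of the blocks of $w$ labels by at most $2^w$.

\emph{The bound.} Fix $S$, $W$ and the choices $j(v)$. The total intersection of the chosen blocks with $S$ is $\Bin(ws,p)$. It is independent of their intersections with $W$, to which Lemma~\ref{lem:order} applies. Summing over the $\Delta^w$ choices gives, in both cases,
\[
\ln\E e^{\lambda Y(S,W)}\le w\ln(2\Delta)+ws\varphi+\lambda p\binom w2+3w+4\psi(\lambda)pw^2 .
\]
There are at most $\binom Lk2^k\le(4en/k)^k$ pairs $(S,W)$. By Markov's inequality, with probability at least $3/4$, no $\lambda Y(S,W)$ exceeds this bound by more than $k\ln(4en/k)+\ln4$. Finally, $\ln(2\Delta)\le\ln(8J)-\ln(4\pi)$ and $\ln8+3+\ln(4e)+\ln4<10$. This gives \eqref{eq:Y}.
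\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
Let $\delta=\sqrt{\Lambda/d}$. For each kind of label system, we find a scheme with
\begin{equation}\label{eq:goal}
C_A\ge(1-352\delta)C^*.
\end{equation}
We may assume $\delta<1/352$. We may also assume $k\le m$ and $\alpha\le\gamma$, because increasing $k$ or $\alpha$ beyond these values leaves $C^*$ unchanged and does not decrease $C_A$. For a fixed scheme and fixed $\beta$, the ratio $C_A/\alpha$ is nonincreasing in $\alpha$, since every finite cut value is a nonnegative combination of $\alpha$ and $\beta$.

Put $a=\alpha/\gamma$ and $q=d/m$. For $s+w=k$, let
\[
Q=\sum_{i=s}^{k-1}(d-qi)=dw-q\Big[ws+\binom w2\Big]=q\Big[w(m-s)-\binom w2\Big].
\]
A termwise comparison with \eqref{eq:bench} gives
\begin{equation}\label{eq:Q}
\alpha s+\beta Q\ge C^*.
\end{equation}
The distribution $\Bin(m,q)$ has integer mean $d$, and hence median $d$ \cite{kaas}.

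\emph{Case 1: $k\le m/2$.} Apply Lemma~\ref{lem:system} with $p=q$ and $\lambda=\delta\theta$, where $\theta=1+\ln(m/k)$. Then $\pi\ge1/2$, $\varphi\le q(\lambda+\psi(\lambda))$ and $\Lambda+\ln(m/k)\le\Lambda\theta$. Using $ws+4w^2\le4k^2$ and $qk=de^{1-\theta}$, we get
\[
dw-Y\ge Q-\frac{4\psi(\lambda)qk^2+k\Lambda\theta}{\lambda}
\ge Q-\delta dk\big(2\theta e^{1-(1-\delta)\theta}+1\big)\ge Q-5\delta dk .
\]
The last step uses $\theta e^{1-\theta/2}\le2$. By Lemma~\ref{lem:cut} and \eqref{eq:Q}, $C_A\ge C^*-5\delta\gamma k$.

If $a\ge1/2$, then \eqref{eq:half} gives $C_A\ge(1-20\delta)C^*$. For all $a\le1/2$ we have $C^*=k\alpha$, so the monotonicity of $C_A/\alpha$ extends this bound to those values.

\emph{Case 2: $k>m/2$ and $a\ge18\delta$.} An error of order $\delta\gamma k$ is now too large when $a$ is small. We therefore use smaller blocks, each of which qualifies only rarely, and more of them. Apply Lemma~\ref{lem:system} with
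\[
\lambda=\frac\delta a\le\frac1{18},\qquad p=\frac q{q+(1-q)e^\lambda}\le q .
\]
Then
\[
\varphi=-\ln\big(1-q(1-e^{-\lambda})\big)\ge q\lambda(1-\lambda/2),
\]
and, for every $j$,
\[
\Pr\{\Bin(m,p)=j\}=e^{m\varphi-\lambda j}\Pr\{\Bin(m,q)=j\}.
\]
By the median property and Chebyshev's inequality, $\Bin(m,q)$ lies in $[d,d+2\sqrt d]$ with probability at least $1/4$. Hence
\[
-\ln(4\pi)\le\lambda(d+2\sqrt d)-m\varphi .
\]
Substituting in \eqref{eq:Y}, and using $\ln(m/k)\le\Lambda$, we obtain
\begin{align*}
dw-Y&\ge q\Big(1-\frac\lambda2\Big)w(m-s)-q\binom w2-4\lambda qw^2-2w\sqrt d-\frac{2k\Lambda}\lambda\\
&\ge(1-9\lambda)Q-2\delta dw-2\delta adk .
\end{align*}
The second line uses $Q\ge qw(m-s)/2\ge qw^2/2$, which holds because $w\le m-s$. Lemma~\ref{lem:cut} now gives
\[
C_A\ge\sum_{i=0}^{k-1}\min\Big\{\alpha,\ \gamma\Big[(1-9\lambda)\Big(1-\frac im\Big)-2\delta\Big]\Big\}-2\delta\alpha k .
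\]

Compare this sum with \eqref{eq:bench}. If $1-i/m\ge3a$, both $i$th terms equal $\alpha$, since $3a/2-2\delta\ge a$. At most $3am\le6ak$ indices remain, and each loses at most $\gamma(27\lambda a+2\delta)=29\delta\gamma$. Therefore
\begin{equation}\label{eq:case2}
C_A\ge C^*-176\,\delta\alpha k,
\end{equation}
and \eqref{eq:half} gives \eqref{eq:goal}.

\emph{Case 3: $k>m/2$ and $a<18\delta$.} Use the scheme of Case~2 for the storage size $\alpha'=18\delta\gamma$. At that storage size, at most $18\delta m\le36\delta k$ terms of \eqref{eq:bench} are below $\alpha'$. By \eqref{eq:case2}, the scheme has $C_A(k,\alpha',\beta)\ge(1-212\delta)k\alpha'$. The monotonicity of $C_A/\alpha$ gives
\[
C_A(k,\alpha,\beta)\ge(1-212\delta)k\alpha\ge(1-212\delta)C^* ,
\]
which completes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:explicit}}

Use the vertices as labels, and give each label one block, its neighborhood $\Gamma_v$. For every set $T$ of vertices, the eigenvalue bound gives
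\begin{equation}\label{eq:variance}
\sum_v\Big(|\Gamma_v\cap T|-\frac{b|T|}L\Big)^2\le\mu^2|T|\Big(1-\frac{|T|}L\Big).
\end{equation}
If $|T|=m$, each unsupported label contributes more than $\mu^2$ to the left side. There are thus at most $m\le n$ such labels, and the system is dynamic.

Let $e(\cdot)$ count edges. Since the graph is undirected, $Y(S,W)=e(S,W)+e(W)$. The expander mixing lemma, together with $b/L\le(d+\mu+1)/m$ and $k\le m$, gives
\[
Y\le\frac bL\Big(sw+\frac{w^2}2\Big)+\mu\Big(\sqrt{sw}+\frac w2\Big)
\le\frac dm\Big[sw+\binom w2\Big]+\frac k2+\frac{(\mu+1)k}2+\mu k .
\]
Lemma~\ref{lem:cut} and \eqref{eq:Q} finish the proof. \hfill\IEEEQED

\subsection{Minimizing Disk Reads as Well: Proof of Proposition~\ref{prop:io}}

We overlap small RCs, as in \cite{ernvall}, and precode with a Gabidulin code, as in \cite{rawat}. Here the small codes are placed along an expander.

Put $R(j)=\sum_{i=0}^{j-1}\min\{\alpha_0,b-1-i\}$. We use the following result of Hollmann \cite{hollmann25} and of Gao and Shum \cite{gao}. Over a sufficiently large finite field $\mathbb F$, there is a linear functional-repair code with $(n,k,d)=(b,b-1,b-1)$, node size $\alpha_0$ and file size $R(b)$. It supports unlimited repairs, and each helper forwards one stored symbol.

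At any time, any $j$ nodes of this code have joint rank at least $R(j)$. To see this, fail the other nodes one after another. A newcomer that follows $i$ nodes already counted adds rank at most $\min\{\alpha_0,b-1-i\}$, and the final rank is $R(b)$.

Run a separate copy of the code on the neighborhood of each of the $n$ vertices. Each node belongs to $b$ copies, so the storage, the reads and the helper sets are as claimed. Regard the file as the $\M$ coefficients of an $\mathbb F$-linearized polynomial over the extension of $\mathbb F$ of degree $nR(b)$. The inputs of the copies are its values on a basis of this extension. Every stored symbol is then a value of the polynomial, and values at $\M$ points that are independent over $\mathbb F$ determine it. If a collector has $bx_v$ of its nodes in copy $v$, it can therefore decode whenever $\M\le\sum_vR(bx_v)$.

It remains to bound this sum. Let
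\[
a=\frac{\alpha_0}{b-1},\qquad \kappa=\frac kn,\qquad h(u)=\min\{a,1-u\},\qquad f(x)=\int_0^xh(u)\,du .
\]
Since $h$ is nonincreasing and $h(\frac i{n-1})\le\frac n{n-1}h(\frac{i+1}n)$, comparing sums with integrals gives
\begin{equation}\label{eq:riemann}
R(j)\ge(b-1)^2f(j/b),\qquad C^*\le\gamma\,\frac{n^2}{n-1}f(\kappa).
\end{equation}
The function $h$ is also concave, with $h(1)=0$. Thus $|h(u)-h(\kappa)|\le a|u-\kappa|/(1-\kappa)$ on $[0,1]$, and
\[
f(x)\ge f(\kappa)+h(\kappa)(x-\kappa)-\frac{a(x-\kappa)^2}{2(1-\kappa)} .
\]
We have $\sum_vx_v=n\kappa$, and \eqref{eq:variance} gives $\sum_v(x_v-\kappa)^2\le n\kappa(1-\kappa)\mu^2/b^2$. Since $f(\kappa)\ge a\kappa/2$, it follows that
\[
\sum_vf(x_v)\ge(1-\mu^2/b^2)\,nf(\kappa).
\]
We may assume $\mu\le b$. By \eqref{eq:riemann} and $n>b$,
\[
\sum_vR(bx_v)\ge\Big(1-\frac1b\Big)\Big(1-\frac1n\Big)\Big(1-\frac{\mu^2}{b^2}\Big)C^*\ge\Big(1-\frac2b-\frac{\mu^2}{b^2}\Big)C^*.
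\]
Take $\M$ to be the minimum of the left side over all collectors. \hfill\IEEEQED

\section{How Many Helpers Are Necessary?}\label{sec:necessary}

In this section $c_1,c_2,\dots$ are positive absolute constants, $N=m+1$, and $m_0$ is sufficiently large.

\subsection{Proof of Proposition~\ref{prop:lower}(a)}

For a graph on $N$ vertices with average degree $\bar d$, let
\[
\disc(X)=e(X)-\frac{\bar d}{N-1}\binom{|X|}2 .
\]
R\"aty, Sudakov and Tomon \cite[Theorem~1.2]{rst}, extending a theorem of Alon, proved that
\begin{equation}\label{eq:rst}
\max_X\disc(X)\ge c_1N\sqrt{\bar d}
\end{equation}
whenever $N$ is sufficiently large and $1\le\bar d\le N^{2/3}$.

\emph{Step 1: a dense set of prescribed size.} Let $X$ attain the maximum $P$ in \eqref{eq:rst}, and put $k=\lfloor N/2\rfloor$. We claim that some $k$-set has discrepancy at least $P/5$.

If $|X|\ge k$, a uniform $k$-subset of $X$ has expected discrepancy $P\binom k2/\binom{|X|}2\ge P/5$. Otherwise, extend $X$ to a uniformly random $k$-set. Let $y_1$ and $y_2$ be the probabilities that a given vertex and a given pair outside $X$ are added. Put $P'=\disc(X^c)\le P$. The whole vertex set has discrepancy zero, so the expected discrepancy is
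\[
P-y_1(P+P')+y_2P'\ge(1-2y_1+y_2)P=P\binom{N-k}2\Big/\binom{N-|X|}2\ge\frac P5 .
\]

\emph{Step 2: the term $1/\sqrt d$.} Keep this $k$, let $\alpha=\gamma$, and consider any DHS scheme. Fix $N$ nodes, keep the others unavailable, and repair each of the $N$ nodes once. Join two of these active nodes by an edge if one was a helper of the other.

As long as some node has degree below $d$, fail it. Its newcomer has degree $d$, so the number of edges increases. There are never more than $dN$ edges, so the process stops with $d\le\bar d\le2d\le N^{2/3}$. By Step~1, some $k$-set $K$ has
\[
e(K)\ge\frac dm\binom k2+\frac{c_1}5N\sqrt d .
\]
The cut that puts both vertices of each node of $K$ with the collector has value
\[
\beta(dk-e(K))\le C^*-\frac{c_1}5\beta N\sqrt d .
\]
Since $C^*\le\beta dN/2$, we conclude that $\ell_{\rm DHS}\ge c_2/\sqrt d$.

\emph{Step 3: the term $\ln(n/m)/d$.} We show that
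\begin{equation}\label{eq:log}
\ell_{\rm DHS}\ge\frac12\min\Big\{1,\frac{\ln(n/m)}d\Big\}-\frac3d .
\end{equation}
This is trivial if $r+1<m$, so assume $r+1\ge m$. Take $k=m$ and $\beta=m\alpha$, so that $C^*=m\alpha$. Fix a set $V$ of $m$ nodes, and fail each of the other $r+1$ nodes once with only $V$ available. Put
\[
t=\big\lceil m\,(m/(r+1))^{1/d}\big\rceil+d .
\]
If $t\le m$, a uniform $t$-subset of $V$ contains a given helper set with probability at least $((t-d)/m)^d\ge m/(r+1)$. Some $t$-subset therefore contains the helper sets of $m$ newcomers. Cutting its storage edges separates these newcomers from the source, so $\ell_{\rm DHS}\ge1-t/m$. This inequality is trivial if $t>m$.

Since $d^2\le m$, we obtain $\ell_{\rm DHS}\ge1-(m/(r+1))^{1/d}-2/d$. Now \eqref{eq:log} follows from $\ln((r+1)/m)\ge\ln(n/m)-1$ and from $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$. By Step~2, $3/d\le(3/c_2)\ell_{\rm DHS}$, so the two bounds together prove part~(a). \hfill\IEEEQED

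\subsection{Proof of Proposition~\ref{prop:lower}(b)}

We use a random ordering of the nodes, as in the bounds for LRCs with availability \cite{tbf}. Take $k=m$ and $\alpha=\gamma$, so that $C^*=\beta dN/2$. Let $g=\lfloor\rho^{1/5}\rfloor$, and note that $gd\le r$. Fix a set $V$ of $N+gd$ nodes and keep the other $r-gd$ nodes unavailable. Given an SHS scheme and $v\in V$, define
\[
D_{v,j}=D\big(v,\ V^c\cup D_{v,1}\cup\dots\cup D_{v,j-1}\big),\qquad j=1,\dots,g .
\]
These are disjoint $d$-subsets of $V\setminus\{v\}$. By stationarity, the adversary can force any one of them at any time.

Give the nodes of $V$ independent uniform times $u_v\in[0,1]$, and fail each once, in that order. Let $X_{v,j}$ count the members of $D_{v,j}$ that precede $v$. When $v$ fails, force the set with the largest count. Put all newcomers on the collector's side, and connect the collector to $m$ of them. The expected cut value is
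\[
\beta(N+gd)(d/2-\xi),\qquad\text{where }\ \xi=\E\big[\max_jX_{v,j}-du_v\big].
\]
Given $u_v=u$, the $X_{v,j}$ are independent $\Bin(d,u)$ variables, so the conditional expectation of $\max_jX_{v,j}-du$ is nonnegative. Therefore
\begin{equation}\label{eq:shs}
\ell_{\rm SHS}\ge2\xi/d-gd/N .
\end{equation}

There is $c_3\in(0,1)$ such that $\Pr\{\Bin(t,u)\ge tu+c_3\sqrt t\}\ge c_3$ for all $t\ge1$ and $u\in[1/4,3/4]$. For large $t$ this follows from the Berry--Esseen theorem, and for bounded $t$ from the event that all trials succeed. Split the $d$ trials into
\[
l=\min\Big\{d,\ \Big\lfloor\frac{\ln g}{2\ln(1/c_3)}\Big\rfloor\Big\}
\]
groups, each of size at least $d/(2l)$. For $u\in[1/4,3/4]$, each $X_{v,j}$ is then at least $du+c_3\sqrt{ld/2}$ with probability at least $c_3^{\,l}\ge g^{-1/2}$.

The maximum over $j$ misses this level with probability at most $e^{-\sqrt g}$. By the Cauchy--Schwarz inequality applied to $X_{v,1}-du$, that event contributes at least $-\sqrt d\,e^{-\sqrt g/2}$ to the conditional expectation. For large $m_0$, it follows that
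\[
\xi/d\ge c_4\min\big\{1,\sqrt{\ln\rho/d}\big\}.
\]
Finally, $gd/N\le\rho^{-3/10}\le\rho^{-1/20}d^{-1/2}$, which is at most $\xi/d$ for large $m_0$. Substituting in \eqref{eq:shs} proves part~(b). \hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}

In a large network in which a constant fraction of the nodes is available, $\Theta(\varepsilon^{-2})$ dynamically chosen helpers are necessary and sufficient to come within a factor $1-\varepsilon$ of the whole optimal storage-bandwidth tradeoff. If a constant fraction may also be unavailable, stationary selection costs an additional factor $\Theta(\log n)$ in locality.

The constants in Proposition~\ref{prop:main} and the field size in Lemma~\ref{lem:code} are large, and we have not optimized them. When $m=o(n)$, our upper and lower bounds on the DHS loss do not match. We also do not know how closely the tradeoff can be approached for $r>0$ when helpers may only forward stored symbols.

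\appendices

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Let $X$ be a set of $\M$ of the $n\alpha$ currently stored symbols, and let $X_x$ be its part in node $x$. Call $X$ \emph{routable} if the current IFG has an integral flow from the source that delivers $|X_x|$ units to $x_{\rm out}$ for every active $x$. By the max-flow min-cut theorem, any $k$ active nodes contain a routable set. It therefore suffices to keep every routable set linearly independent. Initially, an $(n\alpha,\M)$ Reed--Solomon code does so.

In a repair, let each helper send $\beta$ linear combinations of its symbols, and let the newcomer store $\alpha$ linear combinations of what it receives. Treat all coefficients as variables. Let $X$ be routable after the repair, with a flow that sends $f_y\le\beta$ units from helper $y$ to the newcomer. The storage edge of $y$ gives $|X_y|+f_y\le\alpha$. We can thus replace the newcomer's symbols in $X$ by $f_y$ further symbols of each helper $y$. The resulting set was routable before the repair, so it is independent.

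Some choice of the coefficients simply copies those further symbols into the newcomer's positions in $X$. Hence the determinant of $X$ is a nonzero polynomial in the coefficients, of degree at most $2\alpha$. The product of these determinants over at most $2^{n\alpha}$ routable sets is a nonzero polynomial whose degree is smaller than the field size. Some choice of coefficients makes it nonzero, which maintains the invariant. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

We use repeated halving, an idea applied to random tournaments by Fernandez de la Vega \cite{vega}. Let
\[
G_w(\lambda)=\frac1\lambda\ln\E\exp\Big(\lambda\Big[Z-p\binom w2\Big]\Big).
\]
By Jensen's inequality, $G_w$ is nondecreasing in $\lambda$. Bounding $Z$ by the total number of arcs gives
\begin{equation}\label{eq:crude}
\lambda G_w(\lambda)\le pw^2\big(\psi(\lambda)+\lambda/2\big).
\end{equation}
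For $\lambda\ge2/3$ we have $\psi(\lambda)\ge\lambda/3$, so \eqref{eq:crude} proves the lemma. Since $2\lambda^2\le4\psi(\lambda)$, it now suffices to show that
\begin{equation}\label{eq:induct}
G_w(\lambda)\le\frac{3w}\lambda+2\lambda pw^2\qquad(0<\lambda\le1).
\end{equation}

We use induction on $w$. The claim is trivial for $w\le1$, and it follows from \eqref{eq:crude} for $2/3\le\lambda\le1$. Otherwise, split an order into its first $w_1=\lfloor w/2\rfloor$ and its last $w_2=\lceil w/2\rceil$ vertices. There are at most $2^w$ possible splits. For a fixed split, the arcs inside the first part, the arcs inside the second part, and the arcs from the second part to the first are independent. Summing over the splits and using the monotonicity of $G$, we obtain
\begin{align*}
G_w(\lambda)&\le\frac{w\ln2}\lambda+\lambda pw_1w_2+G_{w_1}(3\lambda/2)+G_{w_2}(3\lambda/2)\\
&\le\frac{(2+\ln2)w}\lambda+\lambda p\big(w_1w_2+3w_1^2+3w_2^2\big).
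\end{align*}
For $w\ge2$ we have $w_1w_2\le w^2/4$ and $w_1^2+w_2^2\le5w^2/9$. Since $1/4+5/3<2$, this proves \eqref{eq:induct}. \hfill\IEEEQED

\end{document}
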